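\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fil}{\mathfrak{F}}
\newcommand{\Ev}{\mathfrak{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Wr}{\mathsf{write}}
\newcommand{\Rs}{\mathsf{reset}}
\newcommand{\Rd}{\mathsf{read}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Stuck in Flat Valleys --- \\ An Exponential Smoothed Lower Bound for Noisy Stochastic Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ge, Huang, Jin and Yuan proved that noisy stochastic gradient gets close to a local minimum in polynomial time when the objective has a quantitative strict saddle property. The qualitative version of the property is generic: every smooth function acquires it after a random linear perturbation. We show that their theorem does not extend to this generic setting. We construct a smooth function on $\R^d$ which, after almost every linear perturbation with coefficients in $[-1,1]$, is strict saddle and has exactly one local minimum, and yet noisy gradient needs $2^{\Omega(d)}$ steps to get halfway to that minimum. The bound allows learning rates and noise levels that are chosen adaptively up to any prescribed polynomial size, noise covariances of bounded condition number, and momentum. It is optimal up to a factor $\log d$ in the exponent.

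The function makes the algorithm learn the perturbation one bit at a time, and uses the bits to cancel it. The main ingredient is a valley that reports the sign of its slope correctly even when the noise is exponentially larger than the slope.
\end{abstract}

\section{Introduction}

A standard way to minimize a non-convex function $F:\R^d\to\R$ is to add noise to gradient descent:
\begin{equation}\label{eq:basic}
w_{t+1}=w_t-\eta\,(\nabla F(w_t)+\xi_t).
\end{equation}
\citet{ge15} gave a polynomial time guarantee for this method. They call a function \emph{strict saddle} if the Hessian is positive definite at local minima and has a negative eigenvalue at all other stationary points. They also introduce a robust version of this property with four parameters. Their main theorem says that (\ref{eq:basic}) reaches a point \emph{close to an actual local minimum} in time polynomial in $d$, the smoothness constants and the inverses of these parameters.

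Checking the robust property takes a separate argument for each application. The qualitative property, in contrast, is almost free. By Sard's theorem, for every smooth $f$ and almost every $a\in\R^d$, the \emph{tilted} function
\[
F_a(w)=f(w)+\ip{a}{w}
\]
has an invertible Hessian at every stationary point, so it is strict saddle. A random tilt also destroys the obvious slow examples. A function can have a long valley with an exponentially small slope, but with high probability the tilt gives that valley an inverse polynomial slope. One might therefore hope that the tilt removes flat regions, the noise removes saddle points, and no further assumption is needed.

\medskip
\noindent\textbf{Question:} Does noisy stochastic gradient get close to a local minimum of every smooth function in polynomial time, once the function is randomly tilted?
\medskip

We show that it does not. The time can be exponential in the dimension, even if there is only one local minimum and the learning rate and noise level are tuned at every step with full knowledge of the function.

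\subsection{Summary of Results}

\paragraph{Lower bound} We give one explicit function that is hard for almost all tilts and for a large family of algorithms at once.

\begin{theorem}[informal]
There is a smooth function $f$ on $\R^d$ with polynomially bounded parameters such that, for almost every $a\in[-1,1]^d$, the function $F_a$ is strict saddle and has a unique local minimum. With probability $1-2^{-\Omega(d)}$, a noisy gradient method (Definition~\ref{def:method}) needs $2^{\Omega(d)}$ steps to halve either its distance to the minimum or its optimality gap.
\end{theorem}

The algorithm is not held at a saddle point. It is led into a valley whose slope is too small for it to use. Such a valley is very unlikely to appear at any fixed location, so the function contains exponentially many candidates and steers the algorithm to one that matches the tilt.

\paragraph{Tightness} An elementary covering argument shows that no function is much worse.

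\begin{theorem}[informal]
Every smooth function with polynomially bounded parameters has, after a random tilt, the robust strict saddle property with parameters $2^{-O(d\log d)}$. Noisy gradient then gets close to a local minimum in $2^{O(d\log d)}$ steps.
\end{theorem}

So the smoothed complexity of reaching a local minimum by noisy gradient is $2^{\tilde\Theta(d)}$.

\subsection{Related Works}

\paragraph{Escaping saddle points} The rates of \citet{ge15} were improved by \citet{jin17,jin21}, and \citet{zhang17} analyzed Langevin dynamics. Without the robust strict saddle property, these results give a point with small gradient and almost positive semidefinite Hessian. Lower bounds for that task, such as those of \citet{arjevani20}, are necessarily polynomial. \citet{du17} showed that plain gradient descent can spend exponential time on a chain of saddle points, but adding noise solves their example in polynomial time. \citet{li26} give a failure of bounded noise that survives small tilts. Their objective is nonsmooth, and they show that Gaussian noise avoids the failure.

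\paragraph{Random perturbations} Tilting a function to make its stationary points nondegenerate is classical \citep{milnor65}, and \citet{ubl22} proposed it as a way to enforce the strict saddle property. Our question is its smoothed analysis in the sense of \citet{spielman04}. The closest smoothed lower bound we know is discrete. \citet{michel24} show that 3-FLIP for Max-Cut has executions of length $2^{\Omega(\sqrt n)}$, by cancelling the random weights to exponential precision with signed sums. Our construction shares this idea of cancellation. In their example the cancelling moves are picked by an adversarial pivot rule, and the greedy rule avoids them. Here the function has to force the cancellation on a noisy algorithm. For spin glasses, \citet{huang25} prove that uniformly stable local optima are hard to find for low degree algorithms, and for Langevin dynamics run for a time independent of the dimension. Our bound concerns all local minima and holds for exponential time.

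\paragraph{Entropic barriers} Diffusion avoids the narrow parts of a channel \citep{zwanzig92}. A related drift toward flat regions is used to explain the implicit bias of stochastic gradient \citep{blanc20,li22}, and free energy barriers give lower bounds for Langevin dynamics at a fixed temperature \citep{benarous20}. We use the same effect. What is new is a two-sided barrier whose floor remains a straight line of constant slope under every tilt, and an analysis that needs no stationary distribution.

\section{Preliminaries}

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector. A function is \emph{Morse} if its Hessian is invertible at every stationary point.

\subsection{Noisy gradient methods}

\begin{definition}\label{def:method}
Let $\Lambda,\kappa\ge1$. A \emph{$(\Lambda,\kappa)$-noisy gradient method} on $F$ is a process
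\begin{equation}\label{eq:method}
w_{t+1}=w_t-\eta_t(\nabla F(q_t)+\xi_t),\qquad q_t=w_t+\sum_{j=1}^t\theta_j(w_{t-j+1}-w_{t-j}),
\end{equation}
with a filtration $(\Fil_t)$ for which $w_t,\eta_t$ are $\Fil_t$-measurable and $\xi_t$ is $\Fil_{t+1}$-measurable, such that:
\begin{enumerate}
\item $\|w_0\|_\infty\le\Lambda$, $\;0<\eta_t\le\Lambda$ and $\eta_t\|\xi_t\|^2\le\Lambda$.
\item $\E[\xi_t|\Fil_t]=0$ and $\sigma_t^2I\preceq\E[\xi_t\xi_t^T|\Fil_t]\preceq\kappa\sigma_t^2I$ for some $\Fil_t$-measurable $\sigma_t\ge0$.
\item The fixed real coefficients $\theta_j$ satisfy $\sum_j j|\theta_j|\le\Lambda$.
\end{enumerate}
\end{definition}

The learning rate and the law of the noise may depend on $F$ and on the whole history, and the noise may be switched off at any time. On a first reading one can take $\theta_j=0$, so that the query point $q_t$ is $w_t$.

Algorithm 1 of \citet{ge15}, with exact gradients and any $\eta\le1$, is a $(1,1)$-method. The definition also covers decreasing or cyclic learning rates, occasional perturbations as in \citet{jin17}, and Langevin steps, where $\|\xi_t\|^2$ is proportional to $1/\eta_t$. Heavy ball momentum with coefficient $\theta<1$ is the sequence $q_t$ for $\theta_j=-\theta^j$, and Nesterov momentum corresponds to $\theta_j=-\theta^{j+1}$.

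\subsection{Tilted functions}

A tilt of a bounded function need not have a minimum, so we replace the boundedness assumption of \citet{ge15} by a confinement condition.

\begin{definition}
Let $R\ge1$. A smooth function $f:\R^d\to\R$ is \emph{$R$-regular} if its gradient and Hessian are $1$-Lipschitz, and $\ip{\nabla f(w)}{w}\ge2\sqrt d\,\|w\|$ whenever $\|w\|\ge R$.
\end{definition}

For such $f$ and $a\in[-1,1]^d$, the function $F_a$ attains its minimum, and $\|\nabla F_a\|\ge1$ outside the ball of radius $R$. It is Morse exactly when $-a$ is a regular value of $\nabla f$, which by Sard's theorem holds for almost every $a$.

\begin{definition}[\citealp{ge15}]\label{def:robust}
$F$ is \emph{$(\alpha,\gamma,\epsilon,\delta)$-strict saddle} if every $w$ with $\|\nabla F(w)\|<\epsilon$ and $\lambda_{\min}(\nabla^2F(w))>-\gamma$ is within distance $\delta$ of a local minimum $w^\star$ such that $\nabla^2F\succeq\alpha I$ on the ball of radius $2\delta$ around $w^\star$.
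\end{definition}

\section{Lower bound for tilted functions}\label{sec:lower}

In this section we state the main theorem, define the hard function and outline the proof.

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\kappa\ge1$ there is $d_0$ such that the following holds for all $d\ge d_0$ and $\Lambda\ge1$. Let $R=\Lambda^3d^9$ and $T=\lfloor e^{d/(20000\kappa)}\rfloor$. There is an $R$-regular function $f:\R^d\to\R$ such that, for almost every $a\in[-1,1]^d$:
\begin{enumerate}
\item $F_a$ is Morse and has exactly one local minimum $w^\star$, which is its global minimum.
\item For every $(\Lambda,\kappa)$-noisy gradient method on $F_a$, with probability at least $1-1/T$, all points $w\in\{w_t,q_t:t\le T\}$ satisfy
\[
\|w-w^\star\|\ge\tfrac12\|w_0-w^\star\|\ge1,\qquad F_a(w)-F_a(w^\star)\ge\tfrac12\big(F_a(w_0)-F_a(w^\star)\big)\ge1 .
\]
\end{enumerate}
\end{theorem}

In particular, the conclusion holds almost surely for a tilt drawn from any density on the cube.

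\begin{remark}[Gaussian noise]
Suppose $\xi_t\sim N(0,\sigma_t^2I)$ with $4d\eta_t\sigma_t^2\le\Lambda$. Replacing $\xi_t$ by zero when $\|\xi_t\|^2>4d\sigma_t^2$ gives a $(\Lambda,1)$-method, and changes the first $T$ steps with probability at most $Te^{-d/2}$. So the theorem also holds for Gaussian noise, with this term added to the failure probability.
\end{remark}

\subsection{The hard function}\label{sec:construction}

We define a function $f_0$ for small tilts and small steps, and rescale it at the end. In this section and Appendix~\ref{app:lower}, $O(\cdot)$ and $\Omega(\cdot)$ hide constants that depend only on $\kappa$, and $d$ is large in terms of $\kappa$. Set
\[
\nu=1/d,\qquad L=72\kappa,\qquad \mu=1/(2L+12),\qquad n=\lfloor d/3\rfloor,\qquad K=d-1-2n .
\]
We write $w=(c,x,y,z^+,z^-)$, with a \emph{clock} $c\in\R$, a \emph{probe} $x\in\R$, a \emph{memory} $y\in\R^{K-1}$, and $z^+,z^-\in\R^n$. The tilt satisfies $\|a\|_\infty\le\nu$. Its components along $c,x,y_k,z^\pm$ are $a_c,a_x,a_{y_k},a^\pm$.

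\paragraph{The valley} Let $h_\pm(x)=L+6\mp x$ and $u^\pm=z^\pm+h_\pm(x)a^\pm$. The construction rests on the identity
\begin{equation}\label{eq:valley}
a_xx+\sum_\pm\Big(\frac{\|z^\pm\|^2}{2h_\pm(x)}+\ip{a^\pm}{z^\pm}\Big)=\sum_\pm\frac{\|u^\pm\|^2}{2h_\pm(x)}+r_1x+\text{const},
\end{equation}
where $r_1=a_x+\frac12\|a^+\|^2-\frac12\|a^-\|^2$ satisfies $|r_1|\le2\nu$. For every tilt, the floor $\{u^+=u^-=0\}$ of this valley is a straight line of constant slope $r_1$. Thus only one number has to be cancelled. On the other hand, the volume of the cross-section at $x$, up to a given height above the floor, is proportional to $(h_+h_-)^{n/2}$. This is exponentially smaller near \emph{both} ends than in the middle.

\paragraph{Building blocks} Fix a smooth nondecreasing $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$, $\chi(s)+\chi(1-s)=1$, and $\chi'=2$ on $[\frac13,\frac23]$. Let
\[
P(s)=\chi(s)-\chi(s-3),\qquad S(s)=\chi(s)-\chi(-s).
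\]
The pulse $P$ takes values in $[0,1]$, vanishes outside $[0,4]$ and equals $1$ on $[1,3]$. Also $S(s)=\sgn(s)$ for $|s|\ge1$. Define $\omega,J,\ell,A$ to vanish at $0$ and satisfy
\[
\omega'(s)=\int_0^s\chi,\qquad J'=P,\qquad \ell'(s)=1-\chi(|s|-L-5),\qquad A'=S\ell' .
\]
The wall $\omega$ is convex and vanishes on $(-\infty,0]$, and $\omega'(s)\ge\max\{0,s-\frac12\}$. The functions $J,\ell,A$ are bounded, $J$ is convex on $(-\infty,3]$, and $\ell(s)=s$ for $|s|\le L+5$. Fix also a smooth compactly supported $\varphi\ge0$ with $\varphi(x)=1/h_+(x)-\mu$ for $|x|\le L+5$.

The clock meets its $k$-th \emph{gate} at $c_k=11kd$. Between gates it switches three terms on and off:
\[
\Wr_k(c)=P\Big(\frac{c-c_k}d-1\Big),\qquad \Rs_k(c)=P\Big(\frac{c-c_k}d-6\Big),\qquad \Rd_k(c)=\chi\Big(\frac{c-c_k}d-6\Big).
\]
The supports of the functions $P(c-c_k)$, $\Wr_k$ and $\Rs_k$ are pairwise disjoint. Finally, let $\bar c=c_K+4+d^3$ and $E(c)=1-\chi((c-c_K-4)/d^3)$.

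\paragraph{The function} Let $f_0(w)=C(w)+E(c)G(w)$, where
\begin{align*}
C={}&-c+\omega(|c|-\bar c)+\omega(|x|-L-3)+\sum_{k<K}\omega(|y_k|-3)+\frac\mu2\big(\|z^+\|^2+\|z^-\|^2\big),\\
G={}&\frac12\sum_\pm\varphi(\pm x)\,\ell(\|z^\pm\|^2)-J(|x|-L)-\sum_{k<K}J(|y_k|)+\big(1-\chi(|x|-L-2)\big)\sum_{k\le K}P(c-c_k)\\
&+\sum_{k<K}\Big[-2\,\Wr_k(c)S(x)\ell(y_k)+2\,\Rs_k(c)A(x)+2^{1-k}\nu\,\Rd_k(c)S(y_k)\ell(x)\Big].
\end{align*}
The function $C$ is convex. We write $F=f_0+\ip a\cdot$. Where $E=1$, $|x|\le L+5$ and $\|z^\pm\|\le1$, the terms of $F$ that involve $z^\pm$ are those in (\ref{eq:valley}).

\subsection{Proof sketch}

The term $-c$ drives the clock forward until it is stopped by a gate. The gate opens only when the probe reaches one end of the valley, where the term $-J(|x|-L)$ holds it. The clock then moves on. It copies the sign of $x$ into the double well $y_k$, pulls the probe back to the middle, and adds $2^{1-k}\nu\sgn(y_k)$ to the slope. If the probe left by the downhill end, this is one step of bisection toward slope zero.

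The first lemma says that this mechanism creates no local minimum. When the clock is stopped, the valley always provides a direction of nonzero slope or nonpositive curvature.

\begin{lemma}[Local minimum]\label{lem:minimum}
If $\|a\|_\infty\le\nu$ and $F$ is Morse, then $F$ has exactly one local minimum, and it has $c>\bar c$.
\end{lemma}

The difficulty is that after a few rounds the slope can be much smaller than the noise. In a valley of constant width the probe would then leave by a random end, and the clock would pass all remaining gates quickly. The shape of the valley prevents this.

\begin{lemma}[Valley, informal]
With probability $1-e^{-\Omega(d)}$, during the first $T$ steps the probe leaves the valley only in a direction in which the slope is less than $-2^{-K}$.
\end{lemma}

To prove it we find a quadratic function $\Psi\approx x$ which gradient steps cannot increase near the right end of the valley, unless the slope points that way. The Hessian of $\Psi$ has trace $-\Omega(d)$ and its gradient has norm $O(1)$. So the noise in one step decreases $\Psi$ by $\Omega(d\eta_t^2\sigma_t^2)$ in expectation, with variance only $O(\eta_t^2\sigma_t^2)$. The ratio of these quantities does not depend on $\eta_t$ or $\sigma_t$, which is why the schedule does not matter.

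\begin{lemma}[Bisection, informal]
With the same probability, the slope is at most $2^{2-k}\nu$ in absolute value when the clock arrives at gate $k$. Hence the clock does not pass gate $K$ in $T$ steps.
\end{lemma}

The formal versions are Lemmas~\ref{lem:valley} and~\ref{lem:bisection}. All proofs are in Appendix~\ref{app:lower}.

\section{Strict saddle parameters of tilted functions}\label{sec:upper}

We now show that Theorem~\ref{thm:main} is nearly optimal. The first part of the next theorem is an elementary quantitative Sard estimate, in the spirit of \citet{yomdin83}. The second part shows that its exponential dependence on $d$ is necessary.

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item Let $f$ be $R$-regular, $\zeta\in(0,1)$ and $\gamma=\frac\zeta2(6R)^{-d}$. If $a$ is uniform in $[-1,1]^d$, then with probability at least $1-\zeta$ the function $F_a$ is $(\gamma/2,\gamma,\gamma^2/16,\gamma/8)$-strict saddle.
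\item Let $f$ be the function constructed for Theorem~\ref{thm:main}, and let $a\in[-1,1]^d$. Then $F_a$ is not $(\alpha,\gamma,\epsilon,\delta)$-strict saddle for any $\alpha,\gamma,\delta>0$ and $\epsilon>2^{-d/4}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. To get a running time we use the following theorem of \citet{jin21}. Suppose $F$ has $1$-Lipschitz gradient and Hessian. Run (\ref{eq:basic}) with $\xi_t\sim N(0,\sigma^2I)$, for suitable $\eta=\tilde\Theta(1)$ and $\sigma=\tilde\Theta(\epsilon/\sqrt d)$. Then with probability $1-\zeta$, one of the first $\tilde O((F(w_0)-\min F)/\epsilon^2)$ iterates has $\|\nabla F\|\le\epsilon$ and $\nabla^2F\succeq-\sqrt\epsilon\,I$. Here the tildes hide factors polylogarithmic in $d$, $1/\epsilon$, $1/\zeta$ and $F(w_0)-\min F$.

If $\|w_0\|\le R$, smoothness gives $F_a(w_0)-\min F_a\le2R^2$. Taking $\epsilon=\gamma^2/32$, we conclude that with probability $1-2\zeta$ noisy gradient comes within $\gamma/8$ of a local minimum in $(6R)^{O(d)}\zeta^{-O(1)}$ steps. For $R=\mathrm{poly}(d)$ and constant $\zeta$ this is $2^{O(d\log d)}$.

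\section{Conclusion}

The robust strict saddle assumption in the theorem of \citet{ge15} cannot be replaced by a random tilt, even for functions without spurious local minima. The cost of doing so is $2^{\tilde\Theta(d)}$ steps. Our lower bound is about the methods of Definition~\ref{def:method}, with $\Lambda$ and $\kappa$ fixed before the function is chosen. It makes no claim about other algorithms, such as second-order methods or methods with unbounded learning rates. It also leaves a factor $\log d$ between the exponents of the two bounds.

\appendix

\section{Detailed Analysis for Section~\ref{sec:lower}}\label{app:lower}

Until the final proof we work with $F=f_0+\ip a\cdot$, where $\|a\|_\infty\le\nu$ and hence $\|a\|\le\sqrt\nu$. The process (\ref{eq:method}) satisfies items 2 and 3 of Definition~\ref{def:method}, and in place of item 1,
\begin{equation}\label{eq:small}
\|w_0\|_\infty\le\nu,\qquad \eta_t\le\bar\eta,\qquad \eta_t\|\xi_t\|^2\le\bar\eta,\qquad\text{where }\bar\eta=\nu^4/\Lambda^2 .
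\end{equation}
These bounds imply $\eta_t\|\xi_t\|\le\bar\eta$. Since $K\ge d/3-1$, we have $T\le2^K$. Let $\tau_t=\sum_{v<t}\eta_v$.

\subsection{The landscape}

The function $f_0$ is a sum of $O(d)$ smooth terms, each with second and third derivatives of operator norm $O(1)$. So its gradient and Hessian are $O(d)$-Lipschitz. In the same way, $|G|$ and $\|\nabla(EG)\|$ are $O(d)$ everywhere. Together with $\omega'(s)\ge s-\frac12$ this gives
\begin{equation}\label{eq:coercive}
\ip{\nabla f_0(w)}{w}\ge\mu\|w\|^2-O(d^3)\|w\| .
\end{equation}
We have $E'=O(\nu^3)$. At any $c$, only $O(1)$ of the functions $\Wr_k,\Rs_k,\Rd_k$ have a nonzero derivative, and these derivatives are $O(\nu)$. Therefore, for every $w$ with $c\le\bar c$,
\begin{equation}\label{eq:dc}
-\partial_cF=1+\omega'(-c-\bar c)-\big(1-\chi(|x|-L-2)\big)\sum_{k\le K}P'(c-c_k)+O(\nu).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:minimum}]
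By (\ref{eq:coercive}), $F$ has a global minimum. Let $w$ be any local minimum. Since $F$ is Morse, $\nabla^2F(w)\succ0$.

Suppose $c\le\bar c$. By (\ref{eq:dc}), $\partial_cF=0$ forces $|x|<L+3$ and $c\in(c_k,c_k+4)$ for some $k$. Then $E(c)=1$, and all write and reset terms vanish. The equation $\nabla_{z^\pm}F=0$ reads
\[
\big(\mu+\varphi(\pm x)\ell'(\|z^\pm\|^2)\big)z^\pm=-a^\pm .
\]
It gives $\|z^\pm\|\le\sqrt\nu/\mu<1$, and then $u^\pm=0$. Keep $c$ and $y$ fixed, and move along the line $\{u^+=u^-=0\}$ with parameter $x$. By (\ref{eq:valley}), near $w$ the restriction of $F$ to this line is
\[
\text{const}+rx-J(|x|-L)-P(c-c_k)\,\chi(|x|-L-2),\qquad |r|\le4\nu .
\]
If $L+1\le|x|<L+3$, its derivative with respect to $|x|$ is at most $4\nu-1<0$, so $w$ is not stationary. If $|x|<L+1$, the restriction is concave near $w$, contradicting $\nabla^2F(w)\succ0$.

So every local minimum lies in the half-space $c>\bar c$. There $F=C+\ip a\cdot$ is convex, and a convex function has at most one nondegenerate local minimum.
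\end{proof}

\subsection{Two estimates on the noise}

For a sign $b\in\{+,-\}$, identified with $\pm1$, define
\[
\Psi_b(w)=bx+\ip{a^b}{z^b}-\ip{a^{-b}}{z^{-b}}-\frac{\|u^b\|^2}{72}+\frac{\|u^{-b}\|^2}{4L}.
\]
This is a quadratic polynomial in $(x,z^+,z^-)$. Its quadratic part, evaluated at a vector $\xi$ with components $\xi_x,\xi^\pm$, is
\[
Q_b(\xi)=-\frac{\|\xi^b-b\xi_xa^b\|^2}{72}+\frac{\|\xi^{-b}+b\xi_xa^{-b}\|^2}{4L}.
\]
We have $|Q_b(\xi)|\le\|\xi\|^2$, so $\nabla\Psi_b$ is $2$-Lipschitz. Let $w_t'=w_t-\eta_t\nabla F(q_t)$, which is $\Fil_t$-measurable. If $\|\nabla\Psi_b(w_t')\|\le2$, put
\[
X_t^b=\Psi_b(w_{t+1})-\Psi_b(w_t')+\nu^2\eta_t^2\|\xi_t\|^2=-\eta_t\ip{\nabla\Psi_b(w_t')}{\xi_t}+\eta_t^2\big(Q_b(\xi_t)+\nu^2\|\xi_t\|^2\big).
\]
Otherwise put $X_t^b=0$.

\begin{lemma}\label{lem:noise}
Let $\Ev$ be the event that, for all $0\le s\le t\le T$, all coordinates $i$ and both signs $b$,
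\begin{equation}\label{eq:event}
\Big|\sum_{v=s}^{t-1}\eta_v\xi_{v,i}\Big|\le\nu(\tau_t-\tau_s)+\nu,\qquad\qquad\sum_{v=s}^{t-1}X_v^b\le\frac12 .
\end{equation}
Then $\Pr(\Ev)\ge1-1/T$.
\end{lemma}

\begin{proof}
We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $M$ with probability at most $1/M$.

Fix $s$ and $i$. We have $|\eta_v\xi_{v,i}|\le\sqrt{\eta_v\bar\eta}$. By Hoeffding's lemma with $\lambda=2\nu/\bar\eta$, each of the two processes $\exp(\lambda\sum_{v=s}^{t-1}(\pm\eta_v\xi_{v,i}-\nu\eta_v))$ is a supermartingale in $t$. So the first bound fails for some $t$ with probability at most $2e^{-\lambda\nu}\le2e^{-d}$.

For the second bound, condition on $\Fil_v$ and suppose $\|\nabla\Psi_b(w_v')\|\le2$. Each coordinate of $\xi^b-b\xi_xa^b$ and of $\xi^{-b}+b\xi_xa^{-b}$ is the inner product of $\xi$ with a vector of squared norm between $1$ and $2$. Since $L=72\kappa$,
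\[
\E X_v^b\le\eta_v^2\sigma_v^2\Big(-\frac n{72}+\frac{2\kappa n}{4L}+\nu^2\kappa d\Big)\le-\frac{n}{150}\,\eta_v^2\sigma_v^2 .
\]
We also have $|X_v^b|\le3\bar\eta$ and
\[
\E(X_v^b)^2\le8\kappa\eta_v^2\sigma_v^2+8\eta_v^4\E\|\xi_v\|^4\le(8+8\bar\eta^2d)\,\kappa\eta_v^2\sigma_v^2\le9\kappa\eta_v^2\sigma_v^2 .
\]
Take $\lambda=n/(1350\kappa)$. Then $|\lambda X_v^b|\le1$, and so
\[
\E e^{\lambda X_v^b}\le1+\lambda\E X_v^b+\lambda^2\E(X_v^b)^2\le1 .
\]
This also holds when $X_v^b=0$ by definition. For fixed $s$ and $b$, the second bound therefore fails with probability at most $e^{-\lambda/2}\le e^{-d/(9000\kappa)}$. A union bound gives failure probability at most $2dTe^{-d}+2Te^{-d/(9000\kappa)}\le1/T$.
\end{proof}

From now on we assume $\Ev$ and consider only times up to $T$. The rest of the analysis is deterministic.

\subsection{Motion of single coordinates}

Let $Y$ be a coordinate or the negative of a coordinate, and let $Y_t$ be its value at $w_t$. The \emph{drift} of $Y$ at step $t$ is the corresponding signed component of $-\nabla F(q_t)$.

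\begin{lemma}\label{lem:compare}
Let $s\le t$, and suppose that all steps in $[s,t)$ have length at most $\nu$.
\begin{enumerate}
\item[(a)] If the drift of $Y$ is at most $D$ at all these steps, then $Y_t-Y_s\le(D+\nu)(\tau_t-\tau_s)+\nu$.
\item[(b)] If $Y_s\le p$, and the drift is at most $-\nu$ at all steps $v\in[s,t)$ with $Y_v\in[p,p+2\nu]$, then $Y_t\le p+2\nu$.
\item[(c)] If the drift is at most $-\frac12$ at all steps $v\in[s,t)$ with $Y_v\ge p$, and $\tau_t-\tau_s\ge3(Y_s-p)+1$, then $Y_t\le p+2\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (\ref{eq:event}). For (b), use induction on $t$. Let $v\in[s,t]$ be the last time with $Y_v\le p$, and suppose $v<t$. Then $Y_{v+1}\le p+\nu$, and by induction $Y\in[p,p+2\nu]$ at all times in $[v+1,t)$. Now apply (a) on this interval with $D=-\nu$. For (c), part (a) shows that $Y_v\le p$ for some $v\in[s,t]$, and we apply (b) from time $v$.
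\end{proof}

Call a point \emph{safe} if
\[
-1\le c\le c_K+1,\qquad |x|\le L+5,\qquad \|y\|_\infty\le7,\qquad \|z^\pm\|_\infty\le(3/\mu+2)\nu .
\]
At a safe point $E=1$, the norms $\|z^\pm\|$ and $\|u^\pm\|$ are $O(\sqrt\nu)$, and every partial derivative of $F$ is $O(1)$. Besides (\ref{eq:dc}), differentiation gives
\begin{align}
-\nabla_{z^\pm}F&=-z^\pm/h_\pm(x)-a^\pm,\label{eq:dz}\\
-\partial_{y_k}F&=\sgn(y_k)\big[P(|y_k|)-\omega'(|y_k|-3)\big]+2\,\Wr_k(c)S(x)+O(\nu),\label{eq:dy}
\end{align}
and, if $|x|\ge1$,
\begin{align}
-\sgn(x)\,\partial_xF={}&P(|x|-L)-\omega'(|x|-L-3)-2\sum_{k<K}\Rs_k(c)\nonumber\\
&+\chi'(|x|-L-2)\sum_{k\le K}P(c-c_k)+O(\nu).\label{eq:dx}
\end{align}

\begin{lemma}\label{lem:safe}
Suppose the clock is below $c_K+1$ at times $0,\dots,t$. Then $w_t$ is safe, and
\[
\|q_t-w_t\|\le\nu^3,\qquad \|\nabla F(q_t)-\nabla F(w_t)\|\le\nu,\qquad \|w_{t+1}-w_t\|\le\nu^3/\Lambda .
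\]
\end{lemma}

\begin{proof}
We use induction on $t$. At earlier steps the drifts are given by (\ref{eq:dc}) and (\ref{eq:dz})--(\ref{eq:dx}), up to an error $\nu$. So Lemma~\ref{lem:compare}(b) applies from time $0$ to $-c$ with $p=\nu$, to $\pm x$ with $p=L+4$, and to $\pm y_k$ with $p=6$. Since $1/h_\pm\ge\mu$, it also applies to each signed coordinate of $z^\pm$ with $p=3\nu/\mu$. Thus $w_t$ is safe.

The bound on $q_t-w_t$ follows from $\sum|\theta_j|\le\Lambda$ and the bounds on earlier steps. The second bound follows because $\nabla F$ is $O(d)$-Lipschitz. Finally, $\|w_{t+1}-w_t\|=O(\sqrt d)\,\bar\eta\le\nu^3/\Lambda$.
\end{proof}

In particular, until the clock reaches $c_K+1$, the drifts are given by (\ref{eq:dc}), (\ref{eq:dy}) and (\ref{eq:dx}) evaluated at $w_t$.

\subsection{The valley}

Inside the valley an error of $O(\nu)$ would hide the slope, so here we use exact formulas. Consider a point with $c\le c_K+4$, $1\le|x|\le L$ and $\|z^\pm\|\le1$. Its \emph{slope} is
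\begin{equation}\label{eq:slope}
r(w)=r_1+\sum_{k<K}2^{1-k}\nu\,\Rd_k(c)S(y_k)+2\sgn(x)\sum_{k<K}\Rs_k(c).
\end{equation}
We have $|r|\le3$, and by (\ref{eq:valley}),
\begin{equation}\label{eq:exact}
\nabla_{z^\pm}F=\frac{u^\pm}{h_\pm},\qquad
\partial_xF=r+\frac{\|u^+\|^2}{2h_+^2}-\frac{\|u^-\|^2}{2h_-^2}-\frac{\ip{a^+}{u^+}}{h_+}+\frac{\ip{a^-}{u^-}}{h_-}.
\end{equation}
Let $\pi$ be the orthogonal projection onto the coordinates $(x,z^+,z^-)$.

\begin{lemma}\label{lem:lyapunov}
There is $\mu_1>0$, depending only on $\kappa$, with the following property. If $q$ is within distance $\nu$ of a safe point, $bx(q)\in[L-3,L]$ and $b\,r(q)\ge-2^{-K}$, then
\[
\ip{\nabla\Psi_b(q)}{\nabla F(q)}\ge\mu_1\|\pi\nabla F(q)\|^2-3\cdot2^{-K}.
\]
\end{lemma}

\begin{proof}
Replacing $(x,r)$ by $(-x,-r)$ and exchanging the two blocks preserves (\ref{eq:exact}), so we may take $b=+$. Let $U^2=\|u^+\|^2+\|u^-\|^2=O(\nu)$. We have $\partial_x\Psi_+=1+e$, where
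\[
e=\frac{\ip{a^+}{u^+}}{36}+\frac{\ip{a^-}{u^-}}{2L}=O(\sqrt\nu\,U).
\]
The terms of $\Psi_+$ that are linear in $z^\pm$ cancel the last two terms of (\ref{eq:exact}), and we get
\[
\ip{\nabla\Psi_+}{\nabla F}=(1+e)r+\frac{\|u^+\|^2}{h_+}\Big(\frac1{2h_+}-\frac1{36}\Big)+\frac{\|u^-\|^2}{h_-}\Big(\frac1{2L}-\frac1{2h_-}\Big)+e\,(\partial_xF-r).
\]
Since $6\le h_+\le9$ and $2L\le h_-\le2L+6$, the two middle terms add up to $\Omega(U^2)$. By (\ref{eq:exact}), $\partial_xF-r=O(\sqrt\nu\,U)$, so the last term is $O(\nu U^2)$ in absolute value. Since $|e|\le\frac12$ and $-2^{-K}\le r\le3$, the first term is at least $r^2/6-3\cdot2^{-K}$. The lemma follows because $\|\pi\nabla F\|^2=O(r^2+U^2)$.
\end{proof}

\begin{lemma}[Valley]\label{lem:valley}
Suppose the clock is below $c_K+1$ up to time $t$. Suppose also that $bx_s\le L-2$ and $bx_t\ge L-1$ for some $s<t$. Then some step $v\in[s,t)$ has $bx(q_v)\in[L-3,L]$ and $b\,r(q_v)<-2^{-K}$.
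\end{lemma}

\begin{proof}
Shrinking the interval, we may assume that $L-2<bx_v<L-1$ for $s<v<t$. By Lemma~\ref{lem:safe}, $bx(q_v)\in[L-3,L]$ for all $v\in[s,t)$. Suppose that $b\,r(q_v)\ge-2^{-K}$ for all these $v$. At safe points $\Psi_b=bx+O(\nu)$, so
\begin{equation}\label{eq:rise}
\Psi_b(w_t)-\Psi_b(w_s)\ge1-O(\nu).
\end{equation}

We bound the same difference from above. Let $g_v=\pi\nabla F(q_v)$ and $m_v=\|\pi(q_v-w_v)\|$. The function $\Psi_b$ depends only on $\pi w$, and its gradient is $2$-Lipschitz. By Lemma~\ref{lem:lyapunov},
\begin{align*}
\Psi_b(w_v')-\Psi_b(w_v)&=-\eta_v\ip{\nabla\Psi_b(w_v)}{g_v}+\eta_v^2Q_b(g_v)\\
&\le\eta_v\big(3\cdot2^{-K}-\mu_1\|g_v\|^2+2m_v\|g_v\|+\eta_v\|g_v\|^2\big)\\
&\le3\bar\eta\,2^{-K}-\frac{\mu_1}2\eta_v\|g_v\|^2+\frac{4\bar\eta}{\mu_1}m_v^2 .
\end{align*}

The last term comes from momentum. Let $D_v=\|\pi(w_{v+1}-w_v)\|\le1$. By Cauchy--Schwarz, $m_v^2\le\Lambda\sum_{j\le v}|\theta_j|D_{v-j}^2$. In what follows, sums over $v$ run over $[s,t)$. For each $j$, at most $j$ of the indices $v-j$ are smaller than $s$. Hence $\sum_vm_v^2\le\Lambda^2(1+\sum_vD_v^2)$. Since $\bar\eta\Lambda^2=\nu^4$ and $D_v^2\le2\eta_v^2(\|g_v\|^2+\|\xi_v\|^2)$,
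\[
\frac{4\bar\eta}{\mu_1}\sum_vm_v^2\le\nu^2+\frac{\mu_1}2\sum_v\eta_v\|g_v\|^2+\nu^2\sum_v\eta_v^2\|\xi_v\|^2 .
\]

Each $w_v'$ is within $\nu$ of a safe point, so $\|\nabla\Psi_b(w_v')\|\le1+O(\sqrt\nu)\le2$. Therefore $\Psi_b(w_{v+1})-\Psi_b(w_v')=X_v^b-\nu^2\eta_v^2\|\xi_v\|^2$. Adding these estimates and using $T\le2^K$ and (\ref{eq:event}), we get
\[
\Psi_b(w_t)-\Psi_b(w_s)\le3\bar\eta+\nu^2+\sum_vX_v^b\le\tfrac12+\nu .
\]
This contradicts (\ref{eq:rise}).
\end{proof}

\subsection{Main Theorem}

\begin{lemma}[Bisection]\label{lem:bisection}
On the event $\Ev$, the clock is below $c_K+1$ at all times $t\le T$.
\end{lemma}

\begin{proof}
Let $t(p)$ be the first time at which $c\ge p$. Suppose $t(c_K+1)\le T$. We consider only steps before this time, so Lemma~\ref{lem:safe} applies to them.

Outside the intervals $(c_k,c_k+4)$ the clock has drift $1+O(\nu)$. Lemma~\ref{lem:compare}(a,b) gives two facts for $k<K$ and $p\in[c_k+5,c_{k+1}]$:
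\begin{equation}\label{eq:clock}
c\ge p-1\text{ from time }t(p)\text{ on};\qquad \tau_{t(p+d)}-\tau_{t(p)}\ge d/2\ \text{ if }p+d\le c_{k+1}.
\end{equation}

Round $1$ starts at $s_1=0$, and round $k+1$ starts at $s_{k+1}=t(c_k+9d)$. We prove by induction on $k\le K$ that there are signs $b_1,\dots,b_{k-1}$ such that:
\begin{enumerate}
\item[(i)] $b_jy_j\ge\frac32$ for all $j<k$, at all times from $s_k$ on;
\item[(ii)] $r_k:=r_1+\sum_{j<k}2^{1-j}\nu b_j$ satisfies $|r_k|\le2^{2-k}\nu$;
\item[(iii)] $|x|\le2$ at time $s_k$.
\end{enumerate}
These hold for $k=1$. Assume them for $k$.

\paragraph{Step 1: the probe leaves downhill.} If $c\in[c_k+\frac13,c_k+\frac23]$ and $|x|\le L+2$, the drift of the clock is $-1+O(\nu)$. The clock does reach $c_k+1$. So by Lemma~\ref{lem:compare}(b) there is a time $t^*\in[s_k,t(c_k+1))$ at which $c\ge c_k$ and $|x|>L+2$. Let $b_k$ be the sign of $x_{t^*}$.

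By (iii) and Lemma~\ref{lem:valley}, some $v\in[s_k,t^*)$ has $b_kx(q_v)\in[L-3,L]$ and $b_k\,r(q_v)<-2^{-K}$. At $q_v$, we have $\Rd_j=1$ and $S(y_j)=b_j$ for $j<k$, by (\ref{eq:clock}) and (i). We also have $\Rd_j=0$ for $j\ge k$. The reset term in (\ref{eq:slope}) can only increase $b_kr$. Hence
\begin{equation}\label{eq:downhill}
b_kr_k\le b_k\,r(q_v)<-2^{-K}.
\end{equation}
If $k=K$, this contradicts (ii), because $4\nu\le1$. It remains to complete the induction when $k<K$. By (\ref{eq:downhill}), $b_k$ and $r_k$ have opposite signs. So $|r_{k+1}|=\big||r_k|-2^{1-k}\nu\big|\le2^{1-k}\nu$, which is (ii) for $k+1$.

\paragraph{Step 2: the probe is held.} By (\ref{eq:clock}), all reset terms vanish during $[t^*,t(c_k+6d))$. In this period, by (\ref{eq:dx}), the drift of $b_kx$ is at least $1-O(\nu)$ whenever $b_kx\in[L+1,L+2]$. By Lemma~\ref{lem:compare}(b), $b_kx\ge L+1$ throughout the period, and so $S(x)=b_k$.

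\paragraph{Step 3: the sign is stored.} During $[t(c_k+3d),t(c_k+4d))$ we have $\Wr_k=1$. By (\ref{eq:dy}), the drift of $b_ky_k$ is then at least $1-O(\nu)$ whenever $b_ky_k\le3$. By (\ref{eq:clock}) and Lemma~\ref{lem:compare}(c), $b_ky_k\ge2$ at time $t(c_k+4d)$.

At all later times $b_k\Wr_k(c)S(x)\ge0$. Before $t(c_k+6d)$ this follows from Step 2, and afterwards $\Wr_k=0$ by (\ref{eq:clock}). So the drift of $b_ky_k$ is at least $1-O(\nu)$ whenever $b_ky_k\in[1,2]$. Lemma~\ref{lem:compare}(b) gives (i) for $k+1$.

\paragraph{Step 4: the probe returns.} During $[t(c_k+8d),t(c_k+9d))$ we have $\Rs_k=1$, and the gate terms vanish. By (\ref{eq:dx}), the drift of $\pm x$ is at most $-1+O(\nu)$ whenever $\pm x\ge1$. By (\ref{eq:clock}) and Lemma~\ref{lem:compare}(c), $|x|\le2$ at time $s_{k+1}$. This is (iii) for $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove both conclusions for a Morse function $F=f_0+\ip a\cdot$ under (\ref{eq:small}). By Lemma~\ref{lem:minimum}, $F$ has a unique local minimum $w^\star$, and $\|w_0-w^\star\|\ge d^3$. Evaluating $F$ at $(\bar c,0,0,0,0)$ gives $F(w^\star)\le-(1-\nu)\bar c\le-d^3/2$.

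With probability at least $1-1/T$ the event $\Ev$ holds. Then, by Lemmas~\ref{lem:bisection} and~\ref{lem:safe}, every $w\in\{w_t,q_t:t\le T\}$ is within $\nu^3$ of a safe point. All such points, including $w_0$, have $\|w\|=O(d^2)$ and $|F(w)|=O(d^2)$. The inequalities in the theorem follow.

Now let $N=\Lambda^3d^5$ and $f(w)=dN\,f_0(w/N)$. Its gradient and Hessian are Lipschitz with constant $O(d^2/N)\le1$. By (\ref{eq:coercive}), $\ip{\nabla f(w)}w\ge2\sqrt d\,\|w\|$ whenever $\|w\|\ge Nd^4=R$. So $f$ is $R$-regular.

For $a\in[-1,1]^d$ we have $F_a(w)=dN\,F(w/N)$, where $F=f_0+\ip{a/d}\cdot$. This function is Morse for almost every $a$. Given a $(\Lambda,\kappa)$-method on $F_a$, the points $w_t/N$ follow (\ref{eq:method}) on $F$, with learning rates $d\eta_t/N$ and noise $\xi_t/d$. These satisfy (\ref{eq:small}), because $d\Lambda/N=\bar\eta$, and they still satisfy items 2 and 3 of Definition~\ref{def:method}. Passing from $F$ to $F_a$ multiplies distances by $N$ and function values by $dN$, which preserves the conclusions.
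\end{proof}

\section{Detailed Proofs for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 1]
Let $\mathcal D$ be the set of points in the ball of radius $R$ at which $\nabla^2f$ has an eigenvalue in $[-\gamma,\gamma]$. A maximal $\gamma$-separated subset $\mathcal N\subseteq\mathcal D$ has at most $(3R/\gamma)^d$ points.

Call $a$ bad if $\|\nabla f(w)+a\|\le\gamma^2$ for some $w\in\mathcal D$. In that case pick $w'\in\mathcal N$ within $\gamma$ of $w$. Let $e$ be a fixed unit eigenvector of $\nabla^2f(w')$ with eigenvalue in $[-\gamma,\gamma]$. The Lipschitz bounds give
\[
\|\nabla f(w')+a\|\le2\gamma,\qquad|\ip e{\nabla f(w')+a}|\le\gamma^2+\gamma^2+\gamma^2/2\le3\gamma^2 .
\]
For each $w'$, these conditions confine $a$ to a set of volume at most $6\gamma^2(4\gamma)^{d-1}$. So $a$ is bad with probability at most
\[
2^{-d}(3R/\gamma)^d\cdot6\gamma^2(4\gamma)^{d-1}=\tfrac32\gamma(6R)^d\le\zeta .
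\]

Suppose $a$ is not bad. Let $w$ satisfy $\|\nabla F_a(w)\|<\gamma^2/16$ and $\lambda_{\min}(\nabla^2F_a(w))>-\gamma$. Then $\|w\|<R$ and $w\notin\mathcal D$, so $\nabla^2F_a(w)\succeq\gamma I$. Hence $F_a$ is $\gamma/2$-strongly convex on the ball of radius $\gamma/2$ around $w$. On the boundary of this ball, $F_a$ exceeds $F_a(w)$ by at least $\gamma^3/16-\gamma^3/32>0$. So the ball contains a local minimum $w^\star$ in its interior. Strong convexity gives $\|w-w^\star\|\le2\|\nabla F_a(w)\|/\gamma\le\gamma/8$. The ball of radius $\gamma/4$ around $w^\star$ lies in the region of strong convexity, as Definition~\ref{def:robust} requires.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 2]
We work with $F=f_0+\ip a\cdot$ before rescaling, so $\|a\|_\infty\le\nu$. Define signs by exact bisection: let $b_k=-1$ if $r_k\ge0$ and $b_k=1$ otherwise, and let $r_{k+1}=r_k+2^{1-k}\nu b_k$. Then $|r_K|\le2^{2-K}\nu$.

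Choose a point as follows. Let $x=0$ and $u^\pm=0$. Let $c=c_K+s$, where $s\in(0,\frac13)$ is the smallest solution of $\chi'(s)=1-a_c$; then $\chi''(s)\ge0$. Let $y_k$ minimize $\omega(|y_k|-3)-J(|y_k|)+a_{y_k}y_k$ subject to $b_ky_k\in[2,7]$. The signs of the derivative at the endpoints show that this minimum is interior.

Near this point, $F$ is the sum of a function of $c$, a function of each $y_k$, and $\sum_\pm\|u^\pm\|^2/(2h_\pm)+r_Kx$. So its gradient at the point has norm $|r_K|$. Its Hessian is positive semidefinite, and vanishes in the direction of the valley floor. After rescaling, we have a point with gradient norm at most $2^{2-K}\le2^{-d/4}$ and smallest Hessian eigenvalue $0$. Such a point cannot lie in a region of strong convexity, so Definition~\ref{def:robust} fails for every $\epsilon>2^{-d/4}$.
\end{proof}

\end{document}
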